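# Learning Causal Structure from Smoothed Overlapping Variable Sets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets over overlapping variable sets can be combined by searching for the Maximal Ancestral Graphs (MAGs) that fit all of them. Known complete methods take exponential time in the worst case, and the solutions need not be Markov equivalent. We show that a little randomness in the choice of variables removes both obstacles, at the price of a bounded number of datasets.

Suppose that studies over $n$ variables are planned arbitrarily, and that each also measures every unplanned variable independently with probability $p$. We give a polynomial-time algorithm that reads only the existing marginal structures and returns a *single* Markov equivalence class. Every solution is a subgraph of a member of this class and has the same ancestor relation as that member. With high probability, every member exactly reproduces all but $O(n^4/p^3)$ of the datasets, however many there are. The class therefore supports only true claims about what causes what, and it supports every such claim that survives the loss of that many datasets.

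The causal graph may be dense and confounded, and a known number of datasets may be wrong. When the plans are recorded, the bound for the planned sets improves to $O(n^2\log n/p^3)$. Under a standard cryptographic assumption, superpolynomially small $p$ makes even predicting the next study intractable.

## 1 Introduction

### 1.1 Motivation

A scientific field accumulates many studies of the same system, each with its own variables. Triantafillou [18] asked whether their synthesis can be automated, and answered with algorithm cSAT+. It encodes the consistent causal models as a SAT formula and queries the formula for their common features. That work leaves three matters open: a compact representation of the solutions, scaling to large problems, and tolerance of statistical errors.

With a single dataset the situation is much simpler. The solutions form one Markov equivalence class, represented by a Partial Ancestral Graph (PAG). In this work we show that this picture is almost restored for a large collection of overlapping datasets, provided that their variable sets are slightly random.

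The analyst in our setting is passive. No measurement or test can be requested, and a large conditioning set may occur in only one study. In general the true graph remains unidentified. Our algorithm instead identifies, up to Markov equivalence, a supergraph with the same ancestor relation. Whenever the data cannot certify an orientation, it adds an edge that makes the orientation unnecessary.

Theorem 3.4.3 shows that this is sound on every input. Theorem 3.5.2 shows that the added edges spoil few datasets. Chapter 4 draws the consequences and proves lower bounds.

### 1.2 Related Work

ION [16] and IOD [17] enumerate the consistent equivalence classes, as does the recent federated version of IOD [8]. The algorithms of [9, 18] use SAT solvers. MCI [4] derives sound conclusions quickly, but has no general completeness guarantee. Completing a PAG after importing even one arrowhead from outside is NP-hard [6].

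Janzing, Faller and Vankadara [10] proposed judging a causal model by its predictions for unobserved variable sets. They proved generalization bounds for a model that fits the data. Such bounds do not provide a way to find the model.

Our proof builds on several earlier ideas.

- Learning from restricted conditioning sets is studied in [11, 12, 19], where each allowed set can be tested against *every* pair of variables. Lemma 3.2.2 adapts the $k$-closure lemma of Kocaoglu [11].
- RFCI [5] rechecks the edges of a path before orienting it. We use a similar check, but a failure makes us add an edge, where RFCI deletes one.
- The analysis of shortest paths in Lemma 3.4.2 is in the style of Ali, Richardson and Spirtes [1].
- The input model follows smoothed analysis [15], with a one-sided form of the smoothness condition in [2]. Section 4.2 uses an Occam argument [3].

To our knowledge, no earlier polynomial-time method for passively collected overlapping datasets has a comparable completeness guarantee for unrestricted MAGs.

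## 2 Maximal Ancestral Graphs

### 2.1 Basic Definitions

Graphs have vertex set $V$, with $|V|=n\ge3$, and edges $\to$ and $\leftrightarrow$. As in [18], there is no selection bias. We write $uv$ for an unordered pair, and $\mathrm{An}(X)$ for the ancestors of $X$, including $X$ itself.

A graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. The marks of an ancestral graph are thus determined by its ancestor relation.

An interior vertex of a path is a *collider* if both of its edges on the path point into it. A path is *m-connecting* given $Z$ if its non-colliders are outside $Z$ and its colliders are in $\mathrm{An}(Z)$. If no such path joins $a,b\notin Z$, then $Z$ *separates* $a$ and $b$. A *MAG* is an ancestral graph in which every non-adjacent pair can be separated. Graphs with the same separations are *Markov equivalent*, and $[H]$ denotes the class of a MAG $H$.

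A path is *inducing relative to* $L$ if its non-colliders are in $L$ and each collider is an ancestor of an endpoint. Every vertex on such a path is an ancestor of an endpoint. The path is *primitive* if $L=\varnothing$. We use two facts from [13].

1. Two vertices cannot be separated if and only if a primitive inducing path joins them.
2. For $O\subseteq V$, the separations of $G$ among the variables of $O$ are those of the *marginal MAG* $G|_O$. Its adjacent pairs are those joined in $G$ by an inducing path relative to $V\setminus O$. Its marks follow the ancestor relation of $G$.

Two graphs *agree on* $O$ if their marginals on $O$ are Markov equivalent.

### 2.2 M-Separation

The following form of the separation criterion is convenient.

**Lemma 2.2.1** *In an ancestral graph, $Z$ separates $a$ and $b$ if and only if $A=\mathrm{An}(\{a,b\}\cup Z)$ has a two-coloring in which $a$ and $b$ differ and every bichromatic edge has the form $z\to x$ with $z\in Z$.*

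**Proof** An m-connecting path lies in $A$ and has no edge directed out of $Z$. It would be monochromatic under such a coloring, so the coloring implies separation.

For the converse we use Theorem 3.18 of [13]. It says that a separating set $Z$ meets every $a$–$b$ path in the undirected graph that joins two vertices of $A$ whenever some path between them in $A$ has only colliders in its interior.

Delete from the subgraph on $A$ all edges directed out of $Z$. On a remaining $a$–$b$ path, every vertex of $Z$ would be a collider. Skipping these vertices would give a path avoiding $Z$ in the undirected graph. Hence $a$ and $b$ lie in different components, and we give the component of $a$ its own color. ∎

**Definition 2.2.2** A pair $uv$ is *separable within* $S$ if some $Z\subseteq S\setminus\{u,v\}$ separates $u$ and $v$. The vertices $u,v$ need not belong to $S$.

Restricting a coloring to $\mathrm{An}(\{u,v\})$ shows that, if any such $Z$ works, then $(S\cap\mathrm{An}(\{u,v\}))\setminus\{u,v\}$ works. Separability within $S$ can therefore be decided, and a separating set found, in polynomial time.

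### 2.3 Algorithm *Fast Causal Inference*

A path $\langle u,w,v\rangle$ is an *unshielded triple* if $u$ and $v$ are non-adjacent. A path $\langle u,c_1,\dots,c_r,w,v\rangle$ with $r\ge1$ is *discriminating for* $w$ if $u$ and $v$ are non-adjacent and each $c_i$ is both a collider on the path and a parent of $v$.

FCI starts from the skeleton, with a circle at every endpoint. We say that a partially marked graph *displays* a configuration if all the marks that define it are present. FCI applies $\mathcal R0$, and then $\mathcal R1$–$\mathcal R4$ until none applies. An asterisk stands for any mark.

- $\mathcal R0$. Mark both arrowheads of every unshielded collider.
- $\mathcal R1$. If $a*\!\!\to b$, the triple $\langle a,b,c\rangle$ is unshielded, and $bc$ has a circle at $b$, mark $b\to c$.
- $\mathcal R2$. If $a\to b*\!\!\to c$ or $a*\!\!\to b\to c$, change a circle at $c$ on $ac$ to an arrowhead.
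- $\mathcal R3$. If $a*\!\!\to b\leftarrow\!\!*c$, and $\langle a,d,c\rangle$ is unshielded with two circles at $d$, change a circle at $b$ on $db$ to an arrowhead.
- $\mathcal R4$. Suppose that a discriminating path for $w$ is displayed and $wv$ has a circle at $w$. Mark $c_r\leftrightarrow w\leftrightarrow v$ if $w$ is a collider on the path, and $w\to v$ otherwise.

Only $\mathcal R0$ and $\mathcal R4$ need outside information, namely whether a vertex is a collider.

**Theorem 2.3.1** (Zhang [20]) *Run these rules on the skeleton of a MAG $M$, answering the collider questions as in $M$. Then the subgraph of edges with two circles is chordal. Orient it acyclically without unshielded colliders, and change all other circles to tails. The result is a MAG in $[M]$.*

Zhang's remaining rules either concern selection bias or change $\circ\!\!\to$ to $\to$, which this completion does anyway. The same completion turns a PAG into a member of its class in polynomial time.

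## 3 Algorithm *Certify-or-Shield*

### 3.1 Problem Definition

The input consists of PAGs $P_1,\dots,P_N$ over sets $O_1,\dots,O_N\subseteq V$, and an integer $t\ge0$. We call $(O_i,P_i)$ a *dataset*. It is *correct for* a MAG $M$ if $P_i$ represents the class of $M|_{O_i}$.

**Definition 3.1.1** A *solution* is a MAG over $V$ for which all but at most $t$ datasets are correct.

For $t=0$ these are the consistent MAGs of [18]. We assume that the data-generating MAG is a solution.

**Problem 1** Find one Markov equivalence class that contains the ancestor relation of every solution, and whose members reproduce almost all the datasets.

**Definition 3.1.2** Let $0<p\le1$. A distribution $D$ on subsets of $V$ is *$p$-smooth* if $D(S\cup\{v\})\ge p\,D(S)$ for all $S$ and $v$.

For example, choose a set in any manner and then add each other variable independently with probability $p$. The resulting distribution is $p$-smooth.

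### 3.2 Preliminaries

**Definition 3.2.1** Let $G$ be an ancestral graph and $E$ a set of pairs. The graph $G^E$ is obtained by making every pair of $E$ adjacent. A new edge is $u\to v$ if $u\in\mathrm{An}(v)$, and is bidirected if neither endpoint is an ancestor of the other. A set $S$ *respects* $E$ if no pair of $E$ is separable within $S$ in $G$.

The graph $G^E$ is ancestral and has the same ancestor relation as $G$. It need not be maximal.

**Lemma 3.2.2** *Suppose that $S$ respects $E$. For all $a,b\in V$ and $Z\subseteq S\setminus\{a,b\}$, the set $Z$ separates $a$ and $b$ in $G$ if and only if it does so in $G^E$. In particular, the two graphs agree on $S$.*

**Proof** Adding edges creates no separation. For the other direction, take the coloring of Lemma 2.2.1 for $G$. If it fails for $G^E$, some edge $uv\in E$ is bichromatic and is not directed out of $Z$.

Restrict the coloring to $A'=\mathrm{An}(\{u,v\})$. Each bichromatic edge of $G$ in $A'$ is $z\to x$ with $z\in Z\cap A'$. If $z=u$, then $x$ is not an ancestor of $u$, so it is an ancestor of $v$. The edge $uv$ would then be $u\to v$ with $u\in Z$, which was excluded. Likewise $z\ne v$.

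By Lemma 2.2.1, the set $(Z\cap A')\setminus\{u,v\}$ separates $u$ and $v$ in $G$. This contradicts the assumption on $S$. ∎

### 3.3 Certification and Orientation

Pooling the separating sets and running FCI is unsound. Take the chain $u\to z\to w\to v$, observed on $\{u,z,v\}$, $\{u,w\}$ and $\{w,v\}$. The pooled skeleton has the unshielded triple $\langle u,w,v\rangle$. The separating set $\{z\}$ omits $w$, so FCI would declare $w$ a collider. The trouble is that $\{z\}$ also separates $u$ from $w$, which no dataset reveals.

We therefore use a separating set only when the same dataset confirms the relevant edges. Each dataset has a list of *test sets* $S\subseteq O_i$. Except in Section 4.2, these are all sets obtained by removing at most three variables from $O_i$.

**Definition 3.3.1** Dataset $i$ *supports* $(uv,E)$ if $O_i$ contains $u$, $v$ and all endpoints of pairs in $E$, and some test set $S$ satisfies the following according to $P_i$:

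1. $uv$ is separable within $S$.
2. No pair of $E$ is separable within $S$.

The *witness* of the dataset is any one separating set $Z\subseteq S$ for $uv$, for one such $S$.

The algorithm maintains a growing set $K$ of pairs. The call `Certify`$(uv,E)$ *succeeds* if at least $2t+1$ datasets support $(uv,E)$. Its *verdict* on a vertex $w$ is then "non-collider" if a majority of the witnesses contain $w$, and "collider" otherwise.

**Algorithm 1: Certify-or-Shield**

1. Start with $K=\varnothing$. For each pair $uv$ in turn, add $uv$ to $K$ if `Certify`$(uv,\varnothing)$ fails.
2. Let $Q$ have skeleton $K$ and only circle marks. For every unshielded triple $\langle u,w,v\rangle$, call `Certify`$(uv,\{uw,wv\})$. Apply $\mathcal R0$ using the verdicts on the middle vertices.
3. Apply $\mathcal R1$–$\mathcal R4$ until none applies. For $\mathcal R4$, use the verdict on $w$ of `Certify`$(uv,E)$, where $E$ consists of the edges of the discriminating path and the pairs $c_iv$.
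4. For each pair $uv\notin K$, let $C_{uv}$ contain the vertices $w$ for which step 2 declared $\langle u,w,v\rangle$ a non-collider. Call `Certify`$(uv,E)$, where $E$ consists of the pairs of $K$ inside $C_{uv}\cup\{u,v\}$.
5. Suppose that $Q$ displays a primitive inducing path between non-adjacent $u$ and $v$, including a directed path from each collider to an endpoint. Then add $uv$ to $K$ and return to step 2.
6. Complete $Q$ as in Theorem 2.3.1, and return the resulting graph $H$.

*Whenever a call* `Certify`$(uv,E)$ *fails in steps 2–4, add $uv$ to $K$ and return at once to step 2.*

The running time is polynomial in $n$ and $N$. There are at most $\binom n2$ restarts, and each rule application removes a circle. A call to `Certify` makes $O(Nn^5)$ separability tests. Once their last two vertices, or their endpoints, are fixed, the paths in steps 3 and 5 are found by breadth-first search along marked bidirected edges. The search runs among the marked parents of $v$ in step 3, and among the marked ancestors of $\{u,v\}$ in step 5.

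### 3.4 Soundness

In this section $G$ is an **arbitrary solution**, and "correct" means correct for $G$. No correct dataset separates an adjacent pair of $G$. Hence, from the end of step 1 onward, $K$ contains the skeleton of $G$, and $G^K$ has skeleton $K$.

**Lemma 3.4.1** *Every verdict used and every mark placed by the algorithm is true in the current graph $G^K$.*

**Proof** We use induction over the operations since the last restart. In a successful call, correct datasets form a majority of the supporters. By Lemma 3.2.2, the witness $Z$ of a correct supporter separates $u$ and $v$ in $G^E$. The edges of $E$ have the same marks in $G^E$ and $G^K$.

In step 2, the set $Z$ blocks $\langle u,w,v\rangle$. So $w\in Z$ exactly when $w$ is a non-collider.

In step 3, the displayed path is discriminating in $G^K$ by induction. Since $Z$ blocks $\langle u,c_1,\dots,c_i,v\rangle$ for each $i$, we obtain successively $c_1,\dots,c_r\in Z$. It also blocks the whole path, so again $w\in Z$ exactly when $w$ is a non-collider.

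If $w$ is a non-collider, it is a parent of $c_r$ or of $v$, and hence $w\to v$. If it is a collider, then $v\to w$ is impossible, because $c_r\to v$ and $c_r\leftrightarrow w$. So $\mathcal R4$ is sound.

Rule $\mathcal R1$ is sound because all unshielded colliders have been marked, and $\mathcal R2$ because $G^K$ is ancestral. In $\mathcal R3$, the non-collider $d$ is a parent of $a$ or $c$, so $b\to d$ would contradict an arrowhead at $b$. None of these arguments uses maximality. ∎

The main difficulty is that added edges can create inducing paths, which the marks might fail to reveal. Steps 4 and 5 together catch all of them.

**Lemma 3.4.2** *When step 6 is reached, $G^K$ is maximal.*

**Proof** Suppose not. Among all primitive inducing paths of $G^K$ with non-adjacent endpoints, choose $\pi=\langle v_0,\dots,v_{k+1}\rangle$ with $k$ smallest. Subject to this, minimize the sum over interior vertices of the length of a shortest directed path to an endpoint. Put $A=\mathrm{An}(\{v_0,v_{k+1}\})$.

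Since $v_1$ has an arrowhead from $v_0$, it is an ancestor of $v_{k+1}$. Likewise $v_k$ is an ancestor of $v_0$. If one endpoint were an ancestor of the other, one of these two arrowheads would violate ancestrality. Consequently:

- **(a)** Neither endpoint has a child in $A$. In particular, every edge of $\pi$ is bidirected.
- **(b)** No bidirected edge joins non-consecutive vertices of $\pi$, since it would shorten $\pi$ or join its endpoints.

Call an index $i\in\{1,\dots,k\}$ *settled* if $Q$ marks both arrowheads at $v_i$ on $\pi$.

*Claim.* Suppose that $j,\dots,i$ are settled, that $v_j,\dots,v_i$ are parents of a vertex $d$ in $G^K$, and that $v_{j-1}$ is not adjacent to $d$. Then $Q$ marks $v_l\to d$ for $j\le l\le i$. The same holds with $\pi$ reversed.

Indeed, $d\ne v_{j-1}$ because $v_{j-1}\leftrightarrow v_j$. Closure under $\mathcal R1$ gives $v_j\to d$. For $l>j$, induction shows that $Q$ displays the discriminating path $\langle v_{j-1},\dots,v_l,d\rangle$, and closure under $\mathcal R4$ gives $v_l\to d$. Here we use Lemma 3.4.1 and the fact that a tail is always marked together with the opposite arrowhead.

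*Part 1: every index is settled.* Let $i$ be unsettled. By $\mathcal R0$ and (b), a directed edge joins $v_{i-1}$ and $v_{i+1}$. Call $i$ *forward* if $v_{i-1}\to v_{i+1}$, and *backward* otherwise.

Let $i$ be forward, and take the least $j$ such that $v_j,\dots,v_{i-1}$ are all parents of $v_{i+1}$. By (a), $j\ge1$. The vertices $v_{j-1}$ and $v_{i+1}$ are non-adjacent, because:

- $v_{j-1}\to v_{i+1}$ contradicts the choice of $j$;
- $v_{j-1}\leftrightarrow v_{i+1}$ contradicts (b);
- $v_{j-1}\leftarrow v_{i+1}$ makes $v_j$ an ancestor of $v_{j-1}$.

Suppose that $j,\dots,i-1$ were all settled. By the claim, $Q$ would display the discriminating path $\langle v_{j-1},\dots,v_i,v_{i+1}\rangle$. Closure under $\mathcal R4$ gives the arrowhead at $v_i$ on $v_iv_{i+1}$, and $\mathcal R2$ gives the one on $v_{i-1}v_i$. Then $i$ would be settled.

Thus a forward unsettled index $i$ has a nearest smaller unsettled index $l$, and $v_l,\dots,v_{i-1}$ are parents of $v_{i+1}$. The mirror statement holds for backward indices.

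If unsettled indices exist, the first is therefore backward and the last is forward. So there are successive unsettled indices $l<i$ with $l$ backward and $i$ forward. For these,

$$v_l,\dots,v_{i-1}\ \text{are parents of }v_{i+1},\qquad v_{l+1},\dots,v_i\ \text{are parents of }v_{l-1}.\tag{1}$$

The subpath from $v_{l-1}$ to $v_{i+1}$ is then a primitive inducing path. Its endpoints are non-adjacent: (b) excludes a bidirected edge, $v_{l-1}\to v_{i+1}$ would make $v_i$ an ancestor of $v_{i+1}$, and the opposite edge is symmetric. Minimality gives $l=1$ and $i=k$.

By (1), every interior vertex of $\pi$ is now adjacent to both endpoints and is a parent of at least one. All of them belong to $C_{v_0v_{k+1}}$. So $\pi$ lies in the set $E$ used for this pair in step 4, and is a primitive inducing path of $G^E$. But that call succeeded, so a correct supporter has a witness separating $v_0$ and $v_{k+1}$ in $G^E$. This is a contradiction.

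*Part 2: $Q$ displays a directed path from each interior $v_i$ to an endpoint.* Take a shortest such path in $G^K$, with first edge $v_i\to d$. Its consecutive triples are unshielded, because a chord would point forward and shorten it. By $\mathcal R1$, it suffices to show that $v_i\to d$ is marked.

Let $[j,h]$ be the maximal interval containing $i$ such that $v_j,\dots,v_h$ are parents of $d$. Since $d\in A$, (a) gives $1\le j\le h\le k$. Neither $v_{j-1}$ nor $v_{h+1}$ equals $d$. If one of them is not adjacent to $d$, the claim and Part 1 finish the argument.

Otherwise $v_{j-1}\leftrightarrow d\leftrightarrow v_{h+1}$. Indeed, these two vertices are not parents of $d$ by maximality of the interval, and not children of $d$ by ancestrality.

If $d$ lies on $\pi$, one of these two edges contradicts (b). If not, replace $v_j,\dots,v_h$ by $d$. The result is a primitive inducing path with the same endpoints. It is shorter if $j<h$, and has a smaller sum of distances if $j=h$. Both cases contradict the choice of $\pi$.

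By Parts 1 and 2, step 5 would have restarted the algorithm. This final contradiction proves the lemma. ∎

**Theorem 3.4.3** (soundness) *On every input that has a solution, Algorithm 1 returns a MAG $H$ in polynomial time. Every solution is a subgraph of some member of $[H]$ and has the same ancestor relation as that member.*

**Proof** The run depends only on the input, so the two lemmas apply to every solution $G$. They show that $G^K$ is a MAG, and that the last pass ran the rules of FCI with the answers of $G^K$. By Theorem 2.3.1, $G^K\in[H]$. This is the required member. ∎

### 3.5 Completeness

Now let $G$ be the data-generating MAG. An added edge may contradict many datasets, and may trigger further additions. We charge each addition only for the sets that it is the *first* to spoil.

Say that $S$ *exposes* $(K,uv)$ if $S$ respects $K$ and $uv$ is separable within $S$ in $G$.

**Lemma 3.5.1** *Whenever the algorithm adds $uv$ to the current set $K$, there is a set $R\supseteq\{u,v\}$ with $|R|\le3$ such that at most $3t$ datasets both contain $R$ and have a test set that exposes $(K,uv)$.*

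**Proof** Let $S$ expose $(K,uv)$, and let $Z\subseteq S$ separate $u$ and $v$ in $G$. By Lemma 3.2.2, it separates them in $G^K$. For an addition in step 5 this is impossible, so we can take $R=\{u,v\}$.

Every other addition follows a failed call `Certify`$(uv,E)$ with $E\subseteq K$. Take $R=\{u,v,w\}$ in steps 2 and 3, and $R=\{u,v\}$ in steps 1 and 4. All endpoints of pairs in $E$ lie in $S\cup R$:

- In steps 1 and 2 this is immediate.
- In step 3, each $c_i$ is in $Z$, as in the proof of Lemma 3.4.1.
- In step 4, each $w\in C_{uv}$ is in $Z$, since $Z$ blocks $\langle u,w,v\rangle$.

So a correct dataset that contains $R$ and has an exposing test set supports $(uv,E)$. There are at most $2t$ supporters and at most $t$ incorrect datasets. ∎

Let $e_1,\dots,e_m$ be all the added pairs in order, including those of step 1. Write $K_j=\{e_1,\dots,e_j\}$, and let $R_j$ be the set given by the lemma for $e_j$. Since $H$ is Markov equivalent to $G^{K_m}$, Lemma 3.2.2 gives:

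$$\text{If $H$ and $G$ disagree on $S$, then $S$ exposes $(K_{j-1},e_j)$ for some $j$.}\tag{2}$$

**Theorem 3.5.2** (completeness) *Fix any MAG $G$ and $0<\delta<1$. Suppose that each $O_i$ has a $p$-smooth distribution conditionally on $O_1,\dots,O_{i-1}$. After all sets are drawn, let an adversary replace at most $t$ of the marginal PAGs of $G$ by arbitrary PAGs on the same sets. Put*

$$B=\frac{48\,n^2\,\bigl(n^2+t+\ln(1/\delta)\bigr)}{p^3}.$$

*With probability at least $1-\delta$, every member of $[H]$ agrees with $G$ on all but at most $B$ of the sets $O_1,\dots,O_N$.*

*If the sets are independent draws from one distribution, then on the same event $H$ agrees with $G$ on a fresh draw with probability at least $1-B/N$.*

**Proof** Fix a set of pairs $K$, a pair $e$, and a set $R\supseteq e$ with $|R|\le3$. There are at most $2^{\binom n2}\binom n2n\le \exp(n^2)/2$ such choices.

Let $X$ count the indices $i$ for which $O_i$ exposes $(K,e)$. Let $Y$ count those for which $O_i=S\cup R$ for some exposing $S$. Let $\mu$ and $\nu$ be the corresponding sums of conditional probabilities given the past. The map $S\mapsto S\cup R$ is at most eight-to-one, so smoothness gives

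$$\nu\ge p^3\mu/8.$$

An indicator $I$ with mean $q$ satisfies $\mathbb E\exp(I-2q)\le1$ and $\mathbb E\exp(q/2-I)\le1$. Conditioning successively gives

$$\mathbb E\exp(X-2\mu)\le1,\qquad \mathbb E\exp(\nu/2-Y)\le1.$$

Put $L=n^2+\ln(1/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have

$$X\le2\mu+L\quad\text{and}\quad \nu\le2Y+2L$$

for all choices of $(K,e,R)$ simultaneously.

Apply this to $(K_{j-1},e_j,R_j)$. If $O_i=S\cup R_j$, then $S$ is a test set of dataset $i$. Lemma 3.5.1 therefore gives $Y\le3t$. Hence

$$\mu\le\frac{48t+16L}{p^3},\qquad X\le\frac{96(t+L)}{p^3}.$$

There are at most $n^2/2$ values of $j$. By (2), summing the bounds on $X$ proves the first statement. For independent draws from one distribution, $\mu/N$ is the probability that a fresh set is exposing. Summing these probabilities proves the second statement. ∎

The algorithm does not need to know $p$. The conditional form of the hypothesis allows each study to be planned in the light of the true marginals of earlier ones.

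## 4 Results

### 4.1 Comparison with the Pairwise Causal Graph

Call a property of MAGs a *causal claim* if it passes from a MAG to every MAG that is a subgraph of it with the same ancestor relation. Examples are:

- "$x$ is an ancestor of $y$", its negation, and any Boolean combination of such statements;
- "$x$ and $y$ are non-adjacent";
- "if $x$ and $y$ are adjacent, their edge has an arrowhead at $x$", and likewise for a tail.

The last two kinds are the absent edges and the orientations recorded in the Pairwise Causal Graph of [18]. Its solid edges are not claims of this form.

**Corollary 4.1.1** *Let $t=0$.*

1. *A causal claim that holds throughout $[H]$ holds in every consistent MAG.*
2. *On the event of Theorem 3.5.2, a claim that still follows from the data after any $B$ or fewer datasets are discarded holds throughout $[H]$.*

**Proof** The first part is Theorem 3.4.3. For the second, discard the datasets that are incorrect for $H$. Every member of $[H]$ is consistent with the remaining ones, and so satisfies the claim. ∎

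The ordinary PAG of $H$ is thus a compact summary of all sufficiently well supported causal claims.

### 4.2 The Number of Datasets

The bound improves if each study records which variables it had planned to measure. Let $S_i\subseteq O_i$ be this *planned set*, and use it as the only test set of dataset $i$.

Assume that, given the past and $S_i$, any three specified variables all belong to $O_i$ with probability at least $\rho>0$. Independent additions at rate $p$ give $\rho=p^3$. Adding just one uniformly random triple gives $\rho=1/\binom n3$.

**Theorem 4.2.1** *Let $t=0$ and $B'=(2n^2\ln n+\ln(1/\delta))/\rho$. Each of the following holds with probability at least $1-\delta$.*

1. *$H$ agrees with $G$ on all but at most $B'$ of the planned sets.*
2. *If each planned set is drawn independently of the past from an arbitrary distribution $D$, then $H$ and $G$ disagree on a fresh draw from $D$ with probability at most $B'/N$.*

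**Proof** Call the sequence $(e_j,R_j)_{j\le m}$ the *record* of the run. There are at most $(n^3)^{n^2/2}\le\exp(2n^2\ln n)$ possible records. Dataset $i$ *refutes* a record if, for some $j$, the set $S_i$ exposes $(K_{j-1},e_j)$ and $R_j\subseteq O_i$. By Lemma 3.5.1, the actual record is not refuted.

Fix a record. If $S_i$ does not respect $K_m$, it determines an index $j$ at which it is exposing. Dataset $i$ then refutes the record with conditional probability at least $\rho$. The probability that the record survives more than $B'$ such sets is at most $\exp(-\rho B')$.

Similarly, suppose that the sets not respecting $K_m$ have $D$-probability greater than $B'/N$. Then the record survives with probability at most $(1-\rho B'/N)^N\le\exp(-\rho B')$.

A union bound over records, together with Lemma 3.2.2, proves both statements. ∎

For constant $p$ and $\delta$, it follows that $O(n^2\log n/\varepsilon)$ datasets suffice to predict the whole marginal PAG of a new planned set with error probability $\varepsilon$. Unlimited computation can save at most the logarithm.

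**Theorem 4.2.2** *Let $n$ be large, let $2^{-n^{1/3}}\le\varepsilon\le1/8$, and add variables independently at rate $1/2$. Put $m=\lfloor n/3\rfloor$. For any method that uses $N\le m^2/(18\varepsilon)$ datasets, there are a DAG and a distribution of planned sets on which its prediction error exceeds $\varepsilon$ with probability at least $1/7$.*

**Proof** Let $q$ be the largest even integer with $q^2\le m$. For large $n$, we can choose distinct subsets $C_1,\dots,C_m$ of $[q]$, each of size $q/2$.

Use vertices $a_1,\dots,a_m$, $b_1,\dots,b_m$ and the cells of $[q]\times[q]$, leaving other vertices isolated. Put $a_i\to(r,s)$ when $r\in C_i$, and $(r,s)\to b_j$ when $s\in C_j$. Include each edge $a_i\to b_j$ according to an independent fair bit $\theta_{ij}$. Define

$$S_{ij}=\{a_1,\dots,a_m,b_j\}\cup(C_i\times C_j).$$

The marginal on $S_{ij}$ determines $\theta_{ij}$. If the edge is present, its endpoints cannot be separated. If it is absent, the rest of $S_{ij}$ separates them: apply Lemma 2.2.1 with $\{a_i\}\cup(C_i\times C_j)$ as one color class.

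On the other hand, suppose that $O$ omits a cell of $C_i\times C_j$. The path through that cell makes $a_ib_j$ inseparable within $O$. By Lemma 3.2.2, the marginal on $O$ therefore depends only on the bits with $C_i\times C_j\subseteq O$. Call these bits *revealed*.

Plan each $S_{ij}$ with probability $8\varepsilon/m^2$, and the empty set otherwise. Every planned set other than $S_{ij}$ omits at least $q/2$ cells of $C_i\times C_j$. A dataset thus reveals $\theta_{ij}$ with probability at most

$$8\varepsilon/m^2+2^{-q/2}\le9\varepsilon/m^2.$$

Each bit remains unrevealed with probability at least $1/2$, and is then mispredicted with probability at least $1/2$. The error contributed by the sets $S_{ij}$ has expectation at least $2\varepsilon$ and never exceeds $8\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $1/7$. The same holds for some fixed choice of the bits. ∎

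### 4.3 Smoothing Is Necessary

The bound $B$ is polynomial whenever $1/p$ is. We now show that this range cannot be extended, even by a method that constructs no graph.

We use Assumption 2.1 of Daniely and Vardi [7], the existence of *local pseudorandom generators with polynomial stretch*. It states that, for every $s>1$, there is a predicate of constant arity for which Goldreich's generator from $d$ to $d^s$ bits, on a random hypergraph, admits no polynomial-time distinguisher with advantage above $1/3$. Their Theorem 3.1 shows that, under this assumption, DNF formulas with $d$ variables and $m(d)$ terms cannot be PAC learned in polynomial time for any $m(d)\to\infty$.

A dataset reveals all independences among its variables. A reduction must therefore prevent these from disclosing the formula.

**Theorem 4.3.1** *Make the assumption above, and let $p=n^{-\omega(1)}$. No polynomial-time algorithm does the following for every DAG and every $p$-smooth distribution: given independent sets with their marginal MAGs, output with probability $0.9$ a polynomial-time rule that predicts the marginal skeleton of a fresh set with probability $0.9$.*

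**Proof** Let $\varphi$ be an unknown CNF formula with $d$ variables and $m=\lfloor\sqrt{\log d}\rfloor\ge2$ clauses. We construct a DAG.

Its *backbone* is $s_0,\dots,s_m$. The vertex $s_j$ has level $j$ for $0<j<m$, and both $s_0$ and $s_m$ have level $m$. Every backbone vertex points to all those of higher level.

For each clause index $j$ and each of the $2d$ literals $\lambda$, add a tree directed away from its root, which has depth $0$. A tree vertex of depth $i$ has one tree child for each backbone vertex $s$ of level greater than $\lfloor i/2\rfloor$. This child has an edge to $s$, its *target*. The trees have depth $2m$, so the total number of vertices is polynomial in $d$.

If $\lambda$ occurs in clause $j$, add edges from the root of tree $(j,\lambda)$ to $s_{j-1}$ and $s_j$. These are the only edges that depend on $\varphi$.

For an assignment $x$, let $O(x)$ contain:

- the backbone;
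- the vertices of odd depth in trees whose literal is true;
- the vertices of even depth in trees whose literal is false.

Measured and hidden vertices thus alternate along every tree. Tree vertices have at most one parent, so they are never colliders. We show that the marginal MAG on $O(x)$ can be computed from $x$ and $\varphi(x)$ alone.

*Marks and easy adjacencies.* Each root is an ancestor of the whole backbone through its tree children. The ancestor relation therefore does not depend on $\varphi$. An inducing path between tree vertices contains only their ancestors, so it avoids the backbone and does not depend on $\varphi$ either. All backbone pairs other than $s_0s_m$ are adjacent.

*A measured tree vertex and the backbone.* Let $u$ be a measured tree vertex of depth $i$. Let $T(u)$ consist of the backbone children of $u$, of its tree parent, and of its tree children. If $i\le1$, this is the whole backbone.

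If $i\ge2$, then $T(u)$ consists only of targets. It contains every vertex of level greater than $\lfloor i/2\rfloor$, and none of level less than $\lfloor i/2\rfloor$. In both cases, $T(u)$ is independent of $\varphi$ and closed under descendants.

Each $s\in T(u)$ is adjacent to $u$ in the marginal, through an edge or a hidden tree neighbor of $u$. Conversely, consider an inducing path from $u$ to a backbone vertex $s$. Its interior tree vertices are hidden, so at most one precedes the first backbone vertex $s'$. Thus $s'\in T(u)$. Since $s'$ is not an ancestor of $u$, it is an ancestor of $s$, and so $s\in T(u)$.

*The pair $s_0s_m$.* On an inducing path between these vertices, all interior backbone vertices are colliders. The path therefore uses no backbone edge. Its tree vertices are hidden, so no two are consecutive, and each has two backbone neighbors. Each is consequently the root of a tree $(j,\lambda)$ in which $\lambda$ is true and occurs in clause $j$. Such a root links $s_{j-1}$ to $s_j$, so the path requires every clause to be satisfied.

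Conversely, one true literal from each clause gives such a path. It is inducing because $s_1,\dots,s_{m-1}$ are parents of $s_m$. Hence $s_0$ and $s_m$ are adjacent in the marginal exactly when $\varphi(x)=1$.

Labeled examples of $\varphi$ can therefore be converted into datasets, and a predicted skeleton predicts the label.

Finally, add variables to $O(x)$ independently at rate $p$. The resulting distribution is $p$-smooth and is within total variation distance $np$ of the original one. On polynomially many samples the difference is $o(1)$. The assumed algorithm, run on the unperturbed datasets, would thus learn $\varphi$ under every distribution with accuracy and confidence $0.9-o(1)$. Boosting [14] and negating $\varphi$ contradict Theorem 3.1 of [7]. ∎

For such $p$, this also rules out efficiently finding, with high probability, a MAG that fits all but $\mathrm{poly}(n)$ of the datasets. There are at most $4^{\binom n2}$ MAGs. With a sufficiently large polynomial $N$, a Chernoff bound and a union bound would make such a MAG a predictor.

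### 4.4 Conclusions and Future Work

For smoothed variable sets, integrating arbitrary causal structures reduces in polynomial time to reasoning with a single PAG. The reduction is always sound, loses a number of datasets that does not grow with the collection, and tolerates incorrect inputs. Under the stated assumption, inverse-polynomial smoothness is exactly what such a guarantee requires.

The completeness bounds are informative only for large collections, and we report no experiments. The algorithm does not decide which edges are present in every solution. It remains open whether $n^4$ can be lowered to nearly $n^2$ when the plans are not recorded, and whether fewer than three additional variables per study suffice.
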